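# The Price of Nostalgia: Tight Error Exponents for Fixed Core-Expiration Times on Poisson Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DenForest makes deletion cheap in sliding-window density-based clustering by fixing, when a point arrives, the time at which it stops being a core. Its clusters therefore differ from those of DBSCAN. This paper determines how large the difference is, and how far any method of this kind can reduce it, on Poisson streams whose density is within $O(\sqrt\tau)$ of the density threshold $\tau$. The error is the expected fraction of space that one method covers with a cluster and the other leaves as noise. Both methods use the same radius, the dimension $d$ is fixed, and $\tau\to\infty$.

The error of DenForest is $\tau^{-1/(4d+2)+o(1)}$, and retuning its threshold cannot improve the exponent. Every rule that fixes expiration times on arrival has error at least $\tau^{-1/(d+1)-o(1)}$, even with unlimited computation. A new rule attains this exponent. In the plane, the exponent can thus be raised from $1/10$ to $1/3$ and no further.

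**KEYWORDS:** Density-Based Clustering; Sliding Window; Nostalgic Core; Lower Bound

## 1 INTRODUCTION

Density-based clustering in the style of DBSCAN [3] calls a point a *core* if at least $\tau$ points lie within distance $\epsilon$ of it, and builds clusters from the cores. Over a sliding window, a point may gain and lose this status many times, and each loss may split a cluster.

DenForest, due to Kim, Koo, Enkhbat and Moon [8], avoids searching for splits. Its *nostalgic cores* count only the neighbors that arrived no later than they did, so their expiration times are known on arrival. A maximum spanning forest weighted by these times then detects every split without a range search.

Consider a map of hot spots drawn from a stream of positions. Deep inside a hot spot, nostalgic cores are plentiful and DenForest agrees with DBSCAN. Kim et al. support this with a deterministic density model, simulations and experiments. They do not analyze regions where the density is close to $\tau$, which is where hot spots appear, end and vanish. They also observe that a slightly lower threshold improves the agreement.

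Two questions remain. How much accuracy do nostalgic cores lose in these regions? How much of that loss is forced by fixing expiration times in advance? Table 1 answers both.

**Table 1: Error on Poisson streams at the threshold density, up to factors $\tau^{o(1)}$**

| Rule applied on arrival | Error | $d=2$ | Result |
|---|---|---|---|
| Nostalgic cores [8], best threshold | $\tau^{-1/(4d+2)}$ | $\tau^{-1/10}$ | Theorem 1 |
| Squared surplus | at most $\tau^{-1/(2d+2)}$ | at most $\tau^{-1/6}$ | Proposition 1 |
| **Best possible rule** | $\tau^{-1/(d+1)}$ | $\tau^{-1/3}$ | Theorems 2 and 3 |

This work makes three contributions, all in the model of Section 2.

- It finds the exact error exponent of nostalgic cores. The lower bound holds for every retuned threshold. At the original threshold, it already holds for the loss of an entire cluster.
- It proves an unconditional lower bound for all rules that fix expiration times in advance and use the radius $\epsilon$.
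- It constructs a rule that meets this bound. For points processed in strides of a $\tau^{-\gamma}$ fraction of the window, with $\gamma>0$ fixed, the optimal exponent is $\max\{1/(d+1),(1-\gamma)/d\}$.

Section 2 defines the model, and Section 3 develops the tools. Section 4 analyzes nostalgic cores. Sections 5 and 6 give the general lower bound and the matching rules. Section 7 discusses earlier work.

## 2 BACKGROUND

### 2.1 Density-Based Clustering over Sliding Windows

We use a time-based window and scale both its length and $\epsilon$ to 1. Let $B(x,r)$ be the closed Euclidean ball in $\mathbb R^d$, let $B(x)=B(x,1)$, and let $o$ be the origin. Volume is normalized so that $\mathrm{Vol}(B(x))=1$.

The current time is 0, so the window holds the points with timestamps in $(-1,0]$. For a location $y$, let $F(y)$ be the number of window points in $B(y)$, and let $F_t(y)$ be the same count at time $t$. For a window point $p$, let $F'(p)$ count the window points in $B(p)$ that arrived no later than $p$.

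A window point $p$ is a *d-core* (a core of DBSCAN) if $F(p)\ge\tau$. It is a *nostalgic core* with threshold $\tau'$ if $F'(p)\ge\tau'$. DenForest takes $\tau'=\tau$.

### 2.2 Expiration Rules

Time is divided into strides of length $\delta$, one of which ends at time 0. The case $\delta=0$ means that each point is processed on arrival.

**Definition 1 (Expiration rule).** *An expiration rule assigns a time $p.T_c$ to each point $p$ at the end of its stride and never changes it. The choice may depend on the whole stream so far, on the distribution of the stream, and on private random bits. The point is a core while it is in the window and the time is less than $p.T_c$.*

The spanning forest of DenForest works with any such rule, because its split test uses only the fixed times $T_c$.

Let $U$ be the union of the unit balls around the d-cores, and let $V$ be the union of the unit balls around the cores of the rule. A point is noise exactly when it lies outside the respective union. Like the coverage ratio of [8], our measure is based on volume.

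**Definition 2 (Error).** *With $Q=B(o,10)$,*
$$\mathrm{Err}=\mathbb E\,\mathrm{Vol}\big((U\triangle V)\cap Q\big)/\mathrm{Vol}(Q).$$

**Example 1.** *Let $\tau\ge3$ and $\delta=0$. A point arrives at $o$. Then either nothing follows, or $\lceil(\tau-1)/2\rceil$ points arrive at each of two antipodal locations on the unit sphere. If the rule made the first point a core, it errs by a constant volume in the first case. Otherwise it does so in the second.*

No rule is therefore accurate on all streams, and we turn to random ones.

### 2.3 Stream Model

The stream is a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $\lambda(x,t)$. Timestamps are almost surely distinct. A constant intensity $\lambda$ gives $\mathbb EF(y)=\lambda$. Fix a constant $K$, and let $\Omega=B(o,20)\times[-2,0]$.

**Definition 3 (Steady and critical streams).** *A stream is steady if, for some $\lambda_0\in[\tau/2,2\tau]$, we have $|\lambda-\lambda_0|\le K\sqrt\tau$ throughout $\Omega$. It is critical if this holds with $\lambda_0=\tau$.*

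The condition is local. It describes any place where a sufficiently slowly varying density crosses the threshold.

## 3 FLUCTUATION OF NEIGHBOR COUNTS

### 3.1 Notation and Standard Facts

Let $L=\ln\tau$. The letters $c$ and $C$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\tau^{-\omega(1)}$.

We write $f\lesssim g$ if, for every $A>0$, we have $f\le\tau^{1/A}g+\tau^{-A}$ for all large $\tau$. These bounds are uniform in the locations and events involved. They may therefore be integrated, or summed over polynomially many terms.

**Lemma 1.** *Let a Poisson process on $\Omega$ have intensity $O(\tau)$ and mean measure $\mu$. Consider the sets $S=A\times I\subseteq\Omega$, where $I$ is an interval and $A$ is a ball or the intersection or difference of two balls. W.o.p., each such $S$ contains $\mu(S)\pm(L\sqrt{\mu(S)}+L^2)$ points.*

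*Proof.* Round centers, radii and times to multiples of $\tau^{-2}$. This places each $S$ between two of $\tau^{O(1)}$ fixed sets whose means differ by $o(1)$. By Bernstein's inequality, a fixed set exceeds half the stated deviation with probability at most $2e^{-cL^2}$. □

In particular, every such set with mean at least $L^3$ is nonempty. Suppose the stream is steady, and let $G(y)$ count the points in $B(y)$ from a subinterval of the window of length $a$. Lemma 1 gives, w.o.p., for all $y,z\in B(o,19)$ and $t\in[-1,0]$,
$$|G(y)-G(z)|\le CL\big(\sqrt{\tau a|y-z|}+L\big),\tag{1}$$
$$|F_t(y)-F(y)|\le CL\big(\sqrt{\tau|t|}+L\big).\tag{2}$$

Balls have bounded VC dimension. The standard empirical-process bound [14, Section 8.3], applied conditionally on the number of points, gives
$$\mathbb E\sup_{y\in B(o,19)}|G(y)-\mathbb EG(y)|\le C\sqrt\tau.\tag{3}$$

Kneser's inequality [9] states that multiplying the radius of a neighborhood of a bounded set by $q\ge1$ multiplies its volume by at most $q^d$. Hence, for every set $Z$ and every $r\le3/4$,
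$$\mathrm{Vol}\{x\in Q:\ |\mathrm{dist}(x,Z)-1|\le r\}\le Cr.\tag{4}$$

### 3.2 Tilting the Stream

A *tilt* replaces the mean measure $\mu$ on $\Omega$ by $(1+g)\mu$, where $|g|\le1$ and $\int g^2d\mu=O(1)$.

**Lemma 2.** *If $\Pr'$ is a tilt of $\Pr$, then $\Pr'(E)\lesssim\Pr(E)$ for every event $E$ determined by the points in $\Omega$.*

*Proof.* For fixed $q\ge2$, the likelihood ratio $\Lambda$ satisfies
$$\mathbb E\Lambda^q=\exp\int\big((1+g)^q-1-qg\big)\,d\mu\le C_q .$$
Splitting according to whether $\Lambda\le\tau^{1/A}$ gives $\Pr'(E)\le\tau^{1/A}\Pr(E)+C_q\tau^{-(q-1)/A}$. Take $q$ large. □

Any two steady streams with the same $\lambda_0$ are tilts of each other, even if their constants $K$ differ.

For a fixed set $S\subseteq B(o,15)\times(-1,0]$, let $M_S$ be the largest $F(p)$ over the stream points $p$ in $S$, or $-\infty$ if there are none. For a location $y$ and a set $A$, both in $B(o,15)$, define the event
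$$\mathrm{Peak}(y,A,H):\qquad F(y)\ge\tau-H\quad\text{and}\quad F\le\tau+H\text{ on }A .$$

**Lemma 3.** *On a steady stream, for $L^3\le h\le H\le\sqrt\tau$:*

*(a) $\Pr(\tau\le M_S\le\tau+h)\lesssim h/\sqrt\tau$.*

*(b) $\Pr\big(\tau\le M_S\le\tau+h\text{ and }\mathrm{Peak}(y,A,H)\big)\lesssim (h/H)\Pr\big(\mathrm{Peak}(y,A,3H)\big)$.*

*Proof.* Let $J=\lfloor H/(2h)\rfloor$. Call the given stream 0, and obtain streams $1,\dots,J$ by repeatedly adding independent points of intensity $2h$. W.o.p., each step raises every count by more than $h$ and less than $3h$.

The event on the left of (b) then holds in at most one of these streams. If it holds in any of them, $\mathrm{Peak}(y,A,3H)$ holds in stream 0. By Lemma 2, its probability in stream 0 is $\lesssim$ its probability in each of the $J+1\ge H/(2h)$ streams. Summing proves (b). For (a), take $H=\sqrt\tau$ and omit the Peak events. □

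### 3.3 Raising a Peak

Points placed just inside the boundary of $B(y)$ favor $y$ over other locations. Suppose that $z\ne y$, that $|w-y|\ge1-|z-y|/4$, and that the angle between $w-y$ and $y-z$ is at most $60^\circ$. Projecting onto the direction of $w-y$ gives
$$|w-z|\ge|w-y|+|z-y|/2>1.\tag{5}$$
Every cone of half-angle $60^\circ$ contains one of $O(1)$ fixed cones of half-angle $30^\circ$. Counts in these fixed cones therefore control all $z$ at once.

**Lemma 4.** *On a steady stream, let $L^3\le H\le\sqrt\tau/2$ and $r=H^2/\tau$.*

*(a) If $M$ is the maximum of $F$ over all locations in $B(o,3)$, then*
$$\int_{B(o,3)}\Pr(F(y)\ge M-H)\,dy\lesssim r^d .$$

*(b) Let $1\le R\le1+r$. Let $Y$ be a set of vectors with lengths in $[1-r,R]$, with at most $L^{O(1)}$ of them in any ball of radius $r$. Then*
$$\int_Q\sum_{v\in Y}\Pr\big(\mathrm{Peak}(x+v,B(x,R),H)\big)\,dx\lesssim r .$$

*Proof.* To *raise* a location $y$, add to the window a uniform Poisson process on the shell $1-r/4\le|w-y|\le1$, with mean total $n=C_1H$. This is a tilt, since $g=O(1/H)$ and $\int g^2d\mu=O(n^2/(\tau r))=O(1)$.

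Choose the constant $C_1$ large. W.o.p., the number $N$ of added points is within $H/4$ of $n$, and each fixed cone receives at least $3H$ of them. Thus $F(y)$ grows by $N$. By (5), $F(z)$ grows by at most $N-3H$ whenever $|z-y|\ge r$.

(a) Let $E_y$ be the event that $F(y)>F(z)$ for all $z\in B(o,3)$ with $|z-y|\ge r$. If $F(y)\ge M-H$, raising $y$ produces $E_y$. So $\Pr(F(y)\ge M-H)\lesssim\Pr(E_y)$. In any one stream, the locations $y\in B(o,3)$ for which $E_y$ holds form a set of diameter at most $r$. Hence $\int\Pr(E_y)\,dy\le r^d$.

(b) Put $\ell=\tau+n-3H/2$ and $y=x+v$. If the Peak event holds, raising $y$ produces the following event: $F(y)\ge\ell$, and $F(z)<\ell$ for all $z\in B(x,R)$ with $|z-y|\ge r$. For a given stream and a given $x$, this event holds for at most $L^{O(1)}$ vectors $v$. It also forces the distance from $x$ to $\{F\ge\ell\}$ into $[1-2r,1+r]$. Apply Lemma 2 and (4). □

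## 4 ERROR OF NOSTALGIC CORES

A point that arrived among the last $s$ in its ball loses about $s$ from its count. Such points are about $s^{-1/d}$ apart, and $F$ varies by about $\sqrt{\tau s^{-1/d}}$ over that distance. The two losses balance at $s=\tau^\alpha$, where
$$\alpha=\frac d{2d+1},\qquad \alpha-\frac12=-\frac1{4d+2}.$$

**Theorem 1.** *(a) On every steady stream, nostalgic cores with threshold $\tau$ have $\mathrm{Err}\lesssim\tau^{-1/(4d+2)}$.*

*(b) On every critical stream and for every threshold $\tau'$, the following has probability $\gtrsim\tau^{-1/(4d+2)}$: one of the two methods has a core in $B(o,1/2)$, and the other has no core in $B(o,3)$. Hence $\mathrm{Err}\gtrsim\tau^{-1/(4d+2)}$. For $\tau'=\tau$, the same bound holds for the event that an entire DBSCAN cluster within $B(o,3/2)$ is reported as noise.*

*Proof.* (a) Let $D\subseteq B(o,12)$ be a ball of radius at least 1, and let $z\in D$. By Lemma 1, w.o.p. $D$ contains a point $p$ of age at most $L^4\tau^{\alpha-1}$ within distance $\tau^{2\alpha-1}$ of $z$. This point has $O(L^4\tau^\alpha)$ later neighbors. With (1), we get
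$$F'(p)\ge F(z)-L^5\tau^\alpha.\tag{6}$$
We always have $V\subseteq U$. By (6), $x\in U\setminus V$ implies $\tau\le M_S\le\tau+L^5\tau^\alpha$ for $S=B(x)\times(-1,0]$. Apply Lemma 3(a).

(b) By Lemma 2, it suffices to prove the bound for one critical stream. Fix a small $\eta>0$ and put $m=\tau^{\alpha-\eta}$. Both $1/4$ and $(d-1)/(2d)$ are less than $\alpha$, so we may assume that they are less than $\alpha-\eta$.

**STEP 1 (A hill below the threshold).** Let $\kappa$ be a large constant. Use intensity $\tau$, except during $(-1,-1/2]$. During that period, use $\tau-2\kappa\sqrt\tau$ in $B(o)$ and $\tau-4\kappa\sqrt\tau$ elsewhere. Then
$$\mathbb EF(y)=\tau-2\kappa\sqrt\tau+\kappa\sqrt\tau\,\mathrm{Vol}(B(y)\cap B(o)).$$
Let $G$ count only the window points older than $m/(8\tau)$. W.o.p., $0\le F-G\le m/4$.

Let $\mathcal T$ be the event that $|G-\mathbb EG|\le C_2\sqrt\tau$ on $B(o,3)$. By (3), it has probability at least $3/4$ for a constant $C_2$ independent of $\kappa$. Let $M$ be as in Lemma 4(a). For large $\kappa$, on $\mathcal T$ we have
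$$\tau-2\kappa\sqrt\tau\le M\le\tau-\sqrt\tau,\qquad F\le M-\sqrt\tau\ \text{ on }B(o,3)\setminus B(o,1/2).\tag{7}$$
Let $M'$ be the largest $F'(p)$ over the window points in $B(o,3)$, and let $\Delta=M-M'$. By (6), $\Delta=o(\sqrt\tau)$ w.o.p.

**STEP 2 (The gap is usually large).** Suppose $\Delta<5m$. The point $p$ attaining $M'$ has $F(p)>M-5m$ and fewer than $5m$ later neighbors. W.o.p., its age is therefore at most $10m/\tau$. By the Mecke formula [10] and Lemma 4(a), the expected number of such points is at most
$$Cm\int_{B(o,3)}\Pr(F(y)\ge M-6m)\,dy\lesssim m(m^2/\tau)^d=\tau^{-(2d+1)\eta}.$$
Hence $\Pr(\mathcal T\text{ and }\Delta\ge5m)\ge1/2$.

**STEP 3 (The gap is sometimes small).** Condition on the points counted by $G$, and let $z$ maximize $G$ on $B(o,3)$. With probability $\gtrsim\tau^{-(2d+1)\eta}$, a younger point $p\in B(o,3)$ falls within distance $m^2/(\tau L^4)$ of $z$. By (1),
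$$F'(p)\ge G(p)\ge G(z)-o(m)\ge M-m.$$
Hence $\Pr(\mathcal T\text{ and }\Delta\le m)\gtrsim\tau^{-(2d+1)\eta}$.

**STEP 4 (Lifting the hill).** Choose $\zeta$ uniformly from $[0,3\kappa\sqrt\tau]$, and add points of intensity $2\zeta$ during $(-1,-1/2]$. W.o.p., the following hold.

- Every $F(y)$ grows by $\zeta\pm O(L\tau^{1/4})=\zeta\pm o(m)$.
- So does $F'(p)$ for each point in the newer half of the window. Points in the older half have $F'(p)\le0.6\tau<M'$.
- Every location is within $(L^4/\tau)^{1/d}$ of a window point. By (1), their counts differ by $o(m)$.

Thus, over the window points in $B(o,3)$, the largest $F$ becomes $M+\zeta\pm o(m)$, and the largest $F'$ becomes $M+\zeta-\Delta\pm o(m)$. By (7), both are attained in $B(o,1/2)$.

If $\tau-\tau'\le3m$, take the event of Step 2 and require $M+\zeta-\tau\in[m/2,3m/2]$. Then only DBSCAN has cores in $B(o,3)$. By (7), they all lie in $B(o,1/2)$. They form a whole cluster, and no member of it is adjacent to a nostalgic core.

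If $\tau-\tau'>3m$, take the event of Step 3 and require $M+\zeta-\tau\in[-3m/2,-m/2]$. Then only the nostalgic rule has cores in $B(o,3)$.

In either case the probability is $\gtrsim\tau^{-(2d+1)\eta}m/\sqrt\tau$. Some fixed $\zeta$ does at least as well, and it gives a critical stream. Let $\eta\to0$. □

The lost cluster contains a point whose count exceeds $\tau$ by at least $\tau^{\alpha-\eta}/3$. A constant surplus therefore does not protect a cluster.

Call a rule *safe* if, on every stream, its cores are always d-cores.

**Corollary 1.** *For $\delta=0$, every safe rule has $\mathrm{Err}\gtrsim\tau^{-1/(4d+2)}$ on critical streams.*

*Proof.* The stream might stop just after $p$ arrives. A safe rule can therefore keep $p$ as a core only while $F'(p)\ge\tau$. Its region is contained in the nostalgic region, which is contained in $U$. □

## 5 A LOWER BOUND FOR ALL RULES

Let $\delta=\tau^{-\gamma}$ for a fixed $\gamma\in(0,\infty]$, where $\gamma=\infty$ means $\delta=0$. Put
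$$\beta=\max\Big\{\frac1{d+1},\ \frac{1-\gamma}d\Big\}.$$

**Theorem 2.** *On every critical stream, every expiration rule with stride $\delta$ has $\mathrm{Err}\gtrsim\tau^{-\beta}$.*

The proof finds a location $z$ that controls a patch of the boundary of $U$. The last few arrivals decide where this patch lies. Old points near $z$ had to commit before these arrivals, and no recent point is close enough to $z$ to take their place.

Fix $\eta>0$ with $d(\beta+\eta)<1$, and put
$$\sigma=\tau^{-\beta-\eta},\quad s=\tau\sigma,\quad h=\sqrt s/10,\quad \theta=L^{-5},\quad \rho=\sigma L^{20}.$$
These choices give
$$\tau\sigma^d\ge\tau^{c},\qquad \tau(\sigma+\delta)\rho^d=o(1).\tag{8}$$
In this section, $G$ counts the window points older than $\sigma$, and $\tau_0=\tau-s$.

### 5.1 Corners

Let $b=c_1/L$ for a sufficiently small constant $c_1$.

**Definition 4 (Corner).** *A location $z$ with $2\le|z|\le7$ is a corner if*

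1. *$G(z)\ge\tau_0-h$;*
2. *$G(y)\le\tau_0+h-b\sqrt{\tau|y-z|}$ whenever $|y|\le|z|$; and*
3. *$B(z,\rho)$ contains no point of age in $(\sigma,\sigma+\delta]$.*

**Lemma 5.** *On a critical stream, a corner exists with probability $\gtrsim1$.*

*Proof.* By Lemma 2, assume that $\lambda\equiv\tau$. Let $u=\sigma/L^4$. Let $z$ range over the points with $2\le|z|\le7$ of a grid whose cells have diameter $u$.

**STEP 1 (A first contact).** Fix a level $\ell$ with $|\ell-\tau_0|\le\sqrt\tau$ and a location $z_0$ with $|z_0|=6$. Consider the event that $G<\ell$ on $B(o,3)$ and $G(z_0)\ge\ell$. Lower the intensity on $B(o,4)$, and raise it on $B(z_0)$, by a large constant times $\sqrt\tau$. By (3), the event then has probability at least $1/2$. By Lemma 2, its original probability is $\gtrsim1$.

On this event, take a location nearest to $o$ with $G\ge\ell$, and round it to a grid point $z$. By (1), w.o.p. the following event holds:
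$$A_z(\ell):\qquad G(z)\ge\ell-h/4\quad\text{and}\quad G\le\ell+h/4\text{ on }B(o,|z|).$$
Hence $\sum_z\Pr(A_z(\ell))\gtrsim1$, uniformly in $\ell$.

**STEP 2 (Sharpening the contact).** Fix $z$, and call $1-|w-z|$ the *depth* of $w$. During $(-1,-\sigma)$, add independent points at the depths $q\in[u,1/2]$ with intensity $L^{-1}\sqrt{\tau/q}$. Also delete the points forbidden by condition 3. This is a tilt: we have $|g|\le1$, and (8) gives
$$\int g^2d\mu\le CL^{-2}\ln(1/u)+o(1)=o(1).$$

The number $N$ of added points is independent of the original stream, and its distribution does not depend on $z$. W.o.p., $N\le\sqrt\tau$ and at most $2L^2$ points are deleted.

Let $r=|y-z|\in[128u,14]$. The interval $[r/128,r/32]$ contains a dyadic range of depths. In that range, each fixed cone receives at least $c\sqrt{\tau r}/L$ added points in expectation, which is polynomially large. There are $O(L)$ pairs of a range and a cone. So by (5), w.o.p. every such $B(y)$ misses at least $b\sqrt{\tau r}$ added points. For $r<128u$, we have $b\sqrt{\tau r}=o(h)$.

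The ball $B(z)$ contains all $N$ added points. Consequently, if $A_z(\tau_0-N)$ held before the change, then $z$ is a corner after it. Average over $N$, apply Lemma 2, and sum over $z$. This gives $\sum_z\Pr(z\text{ is a corner})\gtrsim1$.

**STEP 3 (Few corners coexist).** Let $z_1$ and $z_2$ be corners with $|z_1|\le|z_2|$. Conditions 1 and 2 give $b\sqrt{\tau|z_1-z_2|}\le2h$, so $|z_1-z_2|\le CL^2\sigma$. At most $L^{O(1)}$ grid points are therefore corners at once, and the lemma follows. □

### 5.2 Two Continuations

Condition on the random bits of the rule and on the stream before time $-\sigma$. Suppose that this part of the stream satisfies Lemma 1 and has a corner $z$.

The remaining count $F(z)-G(z)$ is Poisson with mean $s\pm o(\sqrt s)$. Write it as $s+\xi$. By the central limit theorem and (8), each of the following events has conditional probability at least $c$. We include in both that the remaining points satisfy Lemma 1.

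- **High:** $\sqrt s\le\xi\le2\sqrt s$, and $B(z,\rho)$ contains no point of age at most $\sigma$.
- **Low:** $\xi\le-\sqrt s$.

Let $\nu=-z/|z|$. With $\nu'$ ranging over unit vectors, define
$$T=\{z+t\nu':\ \angle(\nu',\nu)\le\theta/8,\ \ 1-\theta\sigma/2\le t\le1-\theta\sigma/4\},$$
$$X=\{z+t\nu':\ \angle(\nu',\nu)\le\theta/4,\ \ 1+2\sigma/\theta<t\le2\}.$$
Both sets lie in $Q$, and $\mathrm{Vol}(T)\gtrsim\sigma$.

**Lemma 6.** *Under High, $T\subseteq U$ and $X\cap U=\emptyset$. Under Low, $T\cap U=\emptyset$.*

*Proof.* By (8), some window point lies within $\theta\sigma/4$ of $z$. Under High, (1) shows that its count is at least $\tau+\xi-h-o(\sqrt s)\ge\tau$. Its ball contains $T$.

For the other claims, let $y\in B(o,12)$ be a d-core. Let $y'$ be the nearest location to $y$ in $B(o,|z|)$, and put $e=|y-y'|$. Apply condition 2 at $y'$. Apply (1) to $F-G$ between $y'$ and $z$, and to $F$ between $y$ and $y'$. Since $L\sqrt s=o(b\sqrt\tau)$, we obtain
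$$\tau\le F(y)\le\tau+\xi+2h-\tfrac b2\sqrt{\tau|y'-z|}+CL\sqrt{\tau e}.$$
Under High, this implies $|y-z|\le(\sigma+e)/\theta$. Under Low, it implies $|y-z|+\sigma\le e/\theta$. Since $e=\max\{0,|y|-|z|\}$, it follows that
$$|y|-|z|\ge\theta|y-z|+\chi,\qquad \chi=\begin{cases}-2\sigma/\theta&\text{under High},\\ \theta\sigma&\text{under Low}.\end{cases}\tag{9}$$

Let $\angle(\nu',\nu)\le\theta/4$ and $o'=z+|z|\nu'$. Then
$$|y|^2-|y-o'|^2=2|z|\,(y-z)\cdot(\nu'-\nu)\le\tfrac12\theta|z|\,|y-z|.$$
Since $|y|\ge|z|/2$, we get $|y|-|y-o'|\le\theta|y-z|$. With (9), this gives $|y-o'|\ge|z|+\chi$.

A location $x=z+t\nu'$ with $0\le t\le2$ has $|x-o'|=|z|-t$. Hence $|x-y|\ge t+\chi$. This exceeds 1 on $X$ under High and on $T$ under Low. □

**Lemma 7.** *If $|p-z|\ge\rho$ and $B(p)$ meets $T$, then $\mathrm{Vol}(B(p)\cap X)\gtrsim\sigma$.*

*Proof.* Let $v=p-z$, so that $\rho\le|v|\le2$. Take $z+t\nu_0\in B(p)\cap T$, and put $\varphi=\angle(\nu_0,v)$.

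Suppose that $\varphi\le\theta/16$. For $\angle(\nu',v)\le\theta/16$ and $t'\in[1+|v|/4,\,1+|v|/2]$, we have
$$|t'\nu'-v|^2\le(t'-|v|)^2+2|v|\theta^2\le1-|v|/4+2|v|\theta^2\le1.$$
These locations $z+t'\nu'$ lie in $B(p)\cap X$ and have volume at least $c\theta^{d-1}\rho$.

Suppose that $\varphi>\theta/16$. Then $d\ge2$, because on a line we would have $|t\nu_0-v|=t+|v|>1$. A location $z+t'\nu'$ lies in $B(p)$ exactly when
$$v\cdot\nu'\ge\psi(t'):=\frac{t'^2+|v|^2-1}{2t'} .$$
Near 1, the derivative of $\psi$ is at most 2. So $\psi(t')\le\psi(t)+8\sigma/\theta$ for $t'\in(1+2\sigma/\theta,\,1+3\sigma/\theta]$.

Rotate $\nu_0$ toward $v$ by $\theta/32$, and let $\nu'$ be within angle $\theta/64$ of the result. Then $\angle(\nu',v)\le\varphi-\theta/64$, so
$$v\cdot\nu'\ge v\cdot\nu_0+c\rho\theta^2\ge\psi(t)+8\sigma/\theta.$$
These locations lie in $B(p)\cap X$ and have volume at least $c\theta^{d-2}\sigma$. □

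### 5.3 Proof of Theorem 2

The conditioning of Section 5.2 determines which points older than $\sigma+\delta$ are cores at time 0. If their balls cover at least half of $T$, then under Low the rule errs on a volume of at least $\mathrm{Vol}(T)/2$.

Otherwise, consider High. If no ball of a more recent core meets $T$, then half of $T\subseteq U$ is left uncovered. If such a ball does meet $T$, its center lies outside $B(z,\rho)$, by condition 3 and the definition of High. By Lemmas 6 and 7, it covers a volume $\gtrsim\sigma$ outside $U$.

The conditional expected error is thus $\gtrsim\sigma$ in every case. Lemma 5 gives $\mathrm{Err}\gtrsim\tau^{-\beta-\eta}$. Let $\eta\to0$. □

## 6 BETTER EXPIRATION RULES

### 6.1 Squared Surplus

On a steady stream, a nostalgic core with $\tau+m$ neighbors lives for about $m/\tau$, because departures are counted and arrivals are not. By (2), its true count stays above $\tau$ for almost $m^2/\tau$.

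The *squared-surplus rule* gives a point that arrives with count $\tau+m$ the lifetime $m^2/(\tau L^4)$ if $m\ge L^3$, and no lifetime otherwise. It needs only the range search that DenForest already performs.

**Proposition 1.** *On every steady stream, the squared-surplus rule has $\mathrm{Err}\lesssim\tau^{-1/(2d+2)}$.*

*Proof.* By (2), w.o.p. its cores in $B(o,11)$ are d-cores. Put $h=L^4\tau^{d/(2d+2)}$ and $r=h^2/(\tau L^4)$. Suppose that a window point $z\in B(x)$ has $F(z)\ge\tau+h$.

Since $\tau r^{d+1}\ge L^8$, w.o.p. $B(x)\cap B(z,r)$ contains a point of age less than $r/4$. By (1) and (2), that point arrived with count at least $\tau+h/2$. It is therefore still a core, and $x\in V$. Lemma 3(a) bounds the probability of the remaining case by $\lesssim h/\sqrt\tau$. □

### 6.2 The Peak Rule

To reach the optimal exponent, a new point must be allowed to stand in for a nearby d-core whose surplus is small.

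Let $a=\tau^{-1/(d+1)}$. A *scale* is a power of two $h\in[L^{10d},\sqrt{\tau a}]$, and $h_1$ is the largest scale. For each scale, put
$$a_h=\frac{h^2}{\tau L^4},\qquad\rho_h=\Big(\frac{L^8}{h^2}\Big)^{1/d}.$$
Divide time into blocks of length $a$. The *reference points* of the block $[t_0,t_0+a)$ are those with timestamps in $(t_0+2a-1,t_0)$. They stay in the window throughout every lifetime assigned during the block.

**Algorithm 1: The peak rule, for a point $p$ arriving at time $t$**

1. Let $m(r)$ be the largest value of $F_t(z)-\tau$ over the current reference points $z\in B(p,r)$, or $-\infty$ if there are none.
2. A scale $h$ *passes* if $m(\rho_h)\ge h/2$ and, unless $h=h_1$, also $m(2\rho_h)\le3h$.
3. Set $p.T_c=t+a_h$ for the largest passing scale. If none passes, set $p.T_c=t$.

All the counts can be obtained from one range search of radius 2, in time quadratic in the number of points returned.

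**Theorem 3.** *On every steady stream, the peak rule has $\mathrm{Err}\lesssim\tau^{-1/(d+1)}$. More generally, for each stride $\delta=\tau^{-\gamma}$ with $\gamma\in(0,\infty]$, some rule has $\mathrm{Err}\lesssim\tau^{-\beta}$ on every steady stream.*

*Proof.* Whether the peak rule errs at $x\in Q$ depends only on the points in $\Omega$. By Lemma 2, we may assume that $\lambda\equiv\lambda_0$. W.o.p., for every scale $h$:

- counts change by at most $h/4$ during $(-a_h,0]$; and
- every ball of radius $\rho_h$ in $B(o,15)$ contains a point of age less than $a_h$.

Note also that $\rho_{h_1}\lesssim a$.

**STEP 1 (Missed locations).** Let $x\in U$. Let $z$ maximize $F$ over the window points in $B(x)$, with ties broken by position. Given the positions, the timestamps are independent and uniform. So, except with probability $O(a)$, $z$ is a reference point of each of the at most two blocks that meet $(-a,0]$.

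By Lemma 3(a), the probability that $x\in U$ and $F(z)-\tau$ is below the smallest scale is $\lesssim\tau^{-1/2}\le a$. Otherwise, let $h$ be the largest scale not exceeding $F(z)-\tau$.

Suppose that $h=h_1$. Let $Z$ be the set of common reference points of these blocks with $F\ge\tau+h_1$. Then $\mathrm{dist}(x,Z)\le1$. If this distance is at most $1-\rho_{h_1}$, a point of age less than $a_{h_1}$ near $Z$ passes scale $h_1$ and covers $x$. By (4), the other locations have volume $O(\rho_{h_1})$.

Suppose that $h<h_1$ and $|z-x|\le1-3\rho_h$. Take $p\in B(z,\rho_h)$ of age less than $a_h$. Then $B(p,2\rho_h)\subseteq B(x)$, where all window points have $F<\tau+2h$. So $p$ passes scale $h$ and covers $x$.

The remaining case is $h<h_1$ and $1-3\rho_h<|z-x|\le1$.

**STEP 2 (Wrongly covered locations).** Let $x\notin U$ be covered by a point $p$ that passed scale $h$ and has age less than $a_h$. Some reference point $z\in B(p,\rho_h)$ is then a d-core, so $1<|z-x|\le1+\rho_h$.

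For $h=h_1$, such locations $x$ have volume $O(\rho_{h_1})$ by (4). The remaining case is $h<h_1$. There, all reference points of the block of $p$ in $B(z,\rho_h)$ have $F\le\tau+4h$.

**STEP 3 (Low peaks on the rim).** Fix $h<h_1$ and write $\rho=\rho_h$. Use a grid of cubes of diameter $\rho$ anchored at $x$, and let $x+v$ be the center of the cube containing $z$. Then $1-4\rho\le|v|\le1+2\rho$.

In both remaining cases, $\tau\le M_S\le\tau+4h$ for one of at most three sets $S$ determined by the cube. In Step 1, $S$ is the part of the cube in $B(x)$, over the whole window. In Step 2, it is the cube over one of the two reference periods.

In both cases, all window points in $B(x)$ have $F\le\tau+2h$. Every location in $B(x,1+2\rho)$ is within $O(\rho)$ of such a point, and $h\le\sqrt{\tau\rho}$. So (1) gives $\mathrm{Peak}(x+v,B(x,1+2\rho),H)$ with $H=L^2\sqrt{\tau\rho}$.

Apply Lemma 3(b), and then Lemma 4(b) with $3H$ and $r=9L^4\rho$. The expected volume of these locations is
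$$\lesssim\frac hH\,\rho\ \lesssim\ \frac{h^{1-1/d}}{\sqrt\tau}\ \le\ \tau^{\frac{d-1}{2d+2}-\frac12}=a .$$
Summing over the $O(L)$ scales proves the first claim.

**STEP 4 (Long strides).** The peak rule can be used with any stride, which settles the case $\gamma\ge1/(d+1)$. For smaller $\gamma$, put $r=(L^4/(\tau\delta))^{1/d}$. At the end of each stride, take the points of that stride that lie within $r$ of a current d-core. Make them cores that expire at the end of the next stride.

W.o.p., every d-core in $B(o,12)$ has such a point within distance $r$. The rule then errs only where the distance to the d-cores is in $[1-r,1+r]$. By (4), $\mathrm{Err}\lesssim\tau^{-(1-\gamma)/d}$. □

## 7 RELATED WORKS

The closest work is DenForest [8], which introduced nostalgic cores and the coverage criterion studied here. Its count of nostalgic cores assumes a locally stable deterministic density. That assumption leaves out the fluctuations that determine our exponents. We know of no earlier error rate for nostalgic cores, and of no lower bound for expiration rules.

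Yang et al. [15] used the predictability of window expiration earlier, while continuing to update their predictions as points arrive. Incremental DBSCAN [2] and DISC [7] maintain the exact clusters. Gan and Tao [4] relax the radius, and Shin et al. [13] maintain an approximate clustering with Euler tour sequences. All of these revise core status in response to later updates, so Theorem 2 does not restrict them.

Jiang [6] analyzes DBSCAN as an estimator of density level sets. Jang and Jiang [5] give such guarantees when cores are drawn from a subsample. Recent arrivals play the role of a subsample here, but their status must be chosen before the rest of the data is seen.

Two ideas in Section 3 come from the study of persistence probabilities. Lemma 4 is a Poisson counterpart of the upper bounds in Molchan's exponents for multiparameter Brownian motion [11, 12]. The principle that a drift of bounded cost preserves such exponents appears in Aurzada and Dereich [1].

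## 8 CONCLUSION

On critical Poisson streams, nostalgic cores have error exponent $1/(4d+2)$, which is optimal among safe rules applied on arrival. Giving up safety allows the exponent $1/(d+1)$. No rule that fixes expiration times on arrival and keeps the radius $\epsilon$ can do better.

These results are asymptotic in $\tau$. The logarithmic factors in the new rules were chosen for the proofs, and the rules have not been tested on data. The upper bounds concern the division into clustered regions and noise. The optimal error for the connectivity between clusters remains open, as does the effect of letting a rule choose a different radius.

## REFERENCES

[1] F. Aurzada and S. Dereich. 2013. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

[2] M. Ester, H.-P. Kriegel, J. Sander, M. Wimmer, and X. Xu. 1998. Incremental Clustering for Mining in a Data Warehousing Environment. In *VLDB*. 323–333.

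[3] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. 1996. A Density-Based Algorithm for Discovering Clusters in Large Spatial Databases with Noise. In *KDD*. 226–231.

[4] J. Gan and Y. Tao. 2017. Dynamic Density Based Clustering. In *SIGMOD*. 1493–1507.

[5] J. Jang and H. Jiang. 2019. DBSCAN++: Towards Fast and Scalable Density Clustering. In *ICML*. arXiv:1810.13105.

[6] H. Jiang. 2017. Density Level Set Estimation on Manifolds with DBSCAN. In *ICML*. 1684–1693.

[7] B. Kim, K. Koo, J. Kim, and B. Moon. 2021. DISC: Density-Based Incremental Clustering by Striding over Streaming Data. In *ICDE*. 828–839.

[8] B. Kim, K. Koo, U. Enkhbat, and B. Moon. 2022. DenForest: Enabling Fast Deletion in Incremental Density-Based Clustering over Sliding Windows. In *SIGMOD*. doi:10.1145/3514221.3517833.

[9] M. Kneser. 1951. Über den Rand von Parallelkörpern. *Math. Nachr.* 5.

[10] G. Last and M. Penrose. 2017. *Lectures on the Poisson Process.* Cambridge University Press.

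[11] G. Molchan. 1999. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* 205.

[12] G. Molchan. 2017. Survival exponents for fractional Brownian motion with multivariate time. *ALEA* 14.

[13] S. Shin, I. Shomorony, and P. Macgregor. 2025. Dynamic DBSCAN with Euler Tour Sequences. arXiv:2503.08246.

[14] R. Vershynin. 2018. *High-Dimensional Probability.* Cambridge University Press.

[15] D. Yang, E. A. Rundensteiner, and M. O. Ward. 2009. Neighbor-Based Pattern Detection for Windows over Streaming Data. In *EDBT*. 529–540.
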